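# Learnability and Stability without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which problems can be learned from dependent data? Gao, Niu and Zhou (2016) showed that, for stationary β-mixing sequences, learnability is equivalent to the existence of an average stable AERM (Asymptotic Empirical Risk Minimizer), and left other kinds of dependence open. We remove the mixing assumption. For symmetric, possibly randomized, algorithms, the equivalence holds for every class of identically distributed samples that is closed under subsequences and independent contamination. This covers α-mixing and ρ-mixing at every rate, and requires neither stationarity nor ergodicity. For mixing classes, a learning rate $n^{-c}$ gives an average stable AERM with rates $n^{-c/2}$, compared with at best $n^{-c/4}$ before. We also show that symmetry cannot be dropped: one problem is learnable under α-mixing by using the order of the sample, yet has no average stable AERM.

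**Keywords:** Learning theory, dependent data, α-mixing, learnability, stability, consistency, generalization

## 1. Introduction

A characterization of learnability tells us where to look for learning algorithms. In binary classification with i.i.d. data it is enough to consider empirical risk minimization. In the general learning setting uniform convergence may fail for learnable problems, and Shalev-Shwartz et al. (2010) proved that the algorithms to consider are the stable AERMs.

Data collected over time or on a network are seldom independent. Gao et al. (2016, Theorems 13 and 14) extended the stability characterization to stationary β-mixing sequences. The hard direction, that stability is necessary, rests in both papers on a hold-out argument: a hypothesis trained on a few points is almost independent of most other points. Under β-mixing this holds in total variation. Under weaker conditions such as α-mixing, the joint law of two distant observations can be almost singular to the product law, and the argument is unavailable.

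We prove that the characterization needs no decay of dependence. It suffices that the class of admissible samples is closed under taking subsequences and under replacing randomly chosen points by independent draws. For every such class:

- An AERM is universally consistent if and only if it is universally average stable (Theorem 8).
- A problem is learnable by a symmetric algorithm if and only if it has a symmetric, universally average stable AERM. This AERM can also be made uniformly stable (Theorem 9).

Symmetric algorithms are also the stated setting of Gao et al. (2016). Under β-mixing the restriction is harmless. We show that under α-mixing the characterization is false without it (Theorem 11), although on countable spaces the risk of any consistent learner can still be estimated (Theorem 12).

The proof varies the amount of contamination. A consistent AERM nearly minimizes both the expected and the empirical risk at every contamination level. The two minimal values therefore change in the same way, so a gap between them persists. Such gaps add up over independent copies of the sample, and this contradicts learnability from i.i.d. data.

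### 1.1. Related Work

Yu (1994) obtained uniform convergence rates under β-mixing by comparison with independent blocks. Mohri and Rostamizadeh (2010) used this technique to derive generalization from uniform stability. The work closest to ours is Gao et al. (2016), which proves the necessity of stability under β-mixing.

Results beyond β-mixing concern particular algorithms or uniform convergence. Steinwart et al. (2009) studied support vector machines under α-mixing. Adams and Nobel (2010) and van Handel (2013) proved uniform laws of large numbers for each fixed ergodic process. Dagan et al. (2019) and Chen et al. (2026) treated VC classes under Dobrushin's condition. Dawid and Tewari (2022) allowed arbitrary processes, but measured a conditional risk, which leads to online learnability. None of these works shows that stability is necessary in the general setting.

We borrow subsampling, and the idea of Lemma 13, from Shalev-Shwartz et al. (2010). Lemma 14 is a standard telescoping replacement. Lemma 15 is an approximate form of the envelope argument behind revenue equivalence in auctions (Myerson, 1981; Milgrom and Segal, 2002).

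## 2. Preliminaries

### 2.1. Sampling Classes and Mixing Sequences

A *sample* is a random vector $S=(z_1,\dots,z_n)$ whose coordinates have a common law $P$ on the instance space $\mathcal Z$. We call $P$ its marginal.

**Definition 1** *A sampling class $\Lambda$ is a family of laws of samples, including samples of every size, such that for every $S\in\Lambda$:*

- **(S)** *For each nonempty $I\subseteq[n]$, the subsequence $S_I$ is in $\Lambda$.*
- **(C)** *For each probability measure $W$ and each $t\in[0,1]$, the sample $S^{t,W}$ is in $\Lambda$. Here each $z_i$ is independently kept with probability $t$, and is otherwise replaced by a fresh draw from $W$.*

*We call $\Lambda$ doubling if it also contains the concatenation of two independent copies of each of its members.*

Taking $t=0$ shows that $\Lambda$ contains all i.i.d. samples. Doubling is used only to sharpen rates. The definition covers classes with no mixing in time, such as all pairwise independent samples.

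**Definition 2** *Let $\{Z_t\}_{t\in\mathbb Z}$ be stationary, and for $k\ge1$ let $U=(Z_t)_{t\le0}$ and $U'=(Z_t)_{t\ge k}$. Let $\sigma$ be the joint law of $(U,U')$ minus the product of its marginals. Set*
$$\alpha(k)=\sup_{A,B}|\sigma(A\times B)|,\qquad \beta(k)=\sup_C|\sigma(C)|,\qquad \rho(k)=\sup_{f,g}\operatorname{Cov}(f(U),g(U')),$$
*where $f(U)$ and $g(U')$ have variance at most one.*

We have $\alpha\le\min\{\beta,\rho\}$. Fix a non-increasing sequence $a(k)\to0$. Let $\Lambda_\alpha(a)$ consist of the samples $(Z_{t_1},\dots,Z_{t_n})$, with $t_1<\dots<t_n$, from stationary sequences satisfying $\alpha(k)\le a(k)$ for all $k$. As in Gao et al. (2016), the times need not be consecutive. We also include total-variation limits of such samples with a fixed marginal. This changes none of the rates below, which are expectations of bounded functions. Define $\Lambda_\beta(a)$ and $\Lambda_\rho(a)$ in the same way.

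Writing $f=\int_0^1 I[f>s]\,ds$ shows that $|\operatorname{Cov}(f(U),g(U'))|\le\alpha(k)$ for $[0,1]$-valued $f$ and $g$. Hence, if $\xi_1,\dots,\xi_N$ are $[0,1]$-valued functions of successive disjoint blocks of $S\in\Lambda_\alpha(a)$, then
$$E\Big|\frac1N\sum_{k=1}^N(\xi_k-E\xi_k)\Big|\le d(N):=\Big(\frac{1+2\sum_{k=1}^{N-1}a(k)}{N}\Big)^{1/2}\longrightarrow0.\tag{1}$$

**Proposition 3** *The classes $\Lambda_\alpha(a)$, $\Lambda_\beta(a)$ and $\Lambda_\rho(a)$ are doubling sampling classes.*

**Proof:** Property (S) is immediate. Passing $U$ and $U'$ through independent random channels increases none of the coefficients, because channels contract total variation, while conditional expectations preserve the range $[0,1]$ and reduce variance. Contaminating the whole sequence is such an operation and preserves stationarity. This gives (C).

For doubling, cut each edge $(t,t+1)$ independently with probability $p$, and use an independent copy of the sequence on each resulting interval. The new sequence is stationary and has the same marginal. If an edge between $0$ and $k$ is cut, its past and future are independent. Otherwise they arise from $U$ and $U'$ through independent channels. Their separate laws are the same in both cases, so no coefficient increases. Now observe the times $t_1,\dots,t_n,t_1+T,\dots,t_n+T$. As $p\to0$ and $pT\to\infty$, the law tends in total variation to that of two independent copies of $S$. All three closure properties pass to limits. ■

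### 2.2. Learning Setting

A problem consists of a hypothesis space $\mathcal H$ and a bounded loss, scaled so that $l:\mathcal H\times\mathcal Z\to[0,1]$. For a probability measure $Q$, put
$$R_Q(h)=E_{z\sim Q}[l(h,z)],\qquad V(Q)=\inf_h R_Q(h),\qquad \Delta(h,Q)=R_Q(h)-V(Q)\ge0.$$
Since $V$ is an infimum of linear functionals, a random measure $Q$ satisfies
$$E[V(Q)]\le V(E[Q]).\tag{2}$$
Let $\hat P_S$ be the empirical measure of $S$, and let $\hat R_S=R_{\hat P_S}$.

An algorithm $\mathscr A$ maps $S$ to a possibly random hypothesis $\mathscr A_S$, and expectations include its randomness. It is *symmetric* if permuting $S$ leaves the law of the output unchanged. We assume that the loss, the algorithms and the infima over $\mathcal H$ are measurable.

An algorithm is *consistent*, is an *AERM*, or *generalizes* if, respectively,
$$E[\Delta(\mathscr A_S,P)]\le\epsilon_{\rm con}(n),\qquad E[\Delta(\mathscr A_S,\hat P_S)]\le\epsilon_{\rm erm}(n),\qquad E|R_P(\mathscr A_S)-\hat R_S(\mathscr A_S)|\le\epsilon_{\rm gen}(n).$$
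A property holds *universally* if one rate, tending to zero, serves all of $\Lambda$. By an AERM we mean a universal one. It is an AERM *on every sample* if its bound holds for every fixed $S\in\mathcal Z^n$.

**Definition 4** *A problem is learnable over $\Lambda$ if some algorithm is universally consistent.*

With suprema over the samples of size $n$ in $\Lambda$, define
$$\gamma(n)=\sup_S\big(V(P)-E[V(\hat P_S)]\big),\qquad \delta(n)=\sup_S\sup_h E|\hat R_S(h)-R_P(h)|.$$
For a universally consistent algorithm, define also
$$\eta(k)=\min_{1\le r\le k}\{\epsilon_{\rm con}(r)+r/k\},$$
which tends to zero.

## 3. Sufficient and Necessary Condition for Learnability without Mixing

### 3.1. Stability

**Definition 5** *An algorithm has uniform stability $\zeta(n)\to0$ if $|E[l(\mathscr A_S,z)]-E[l(\mathscr A_{S'},z)]|\le\zeta(n)$ for all $z$ and all fixed $S,S'\in\mathcal Z^n$ differing in one coordinate.*

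**Definition 6** *An algorithm has average stability $\zeta(n)$ on a sample $S$ if, for $z\sim P$ independent of $S$,*
$$\Big|\frac1n\sum_{i=1}^nE[l(\mathscr A_S,z)-l(\mathscr A_S,z_i)]\Big|\le\zeta(n).$$

Gao et al. (2016) write the second term with $z$ substituted for $z_i$. They identify its expectation with that of the empirical risk in their Eq. (9), so Definition 6 is the quantity used in their proofs. The two forms agree for i.i.d. samples. For dependent samples an independent substitution changes the law of $S$, which is why we use the form above. The algorithm in Theorem 9 satisfies both forms, because it is uniformly stable.

### 3.2. Main Results

We start from the identity
$$E[R_P(\mathscr A_S)-\hat R_S(\mathscr A_S)]=E[\Delta(\mathscr A_S,P)]+\big(V(P)-E[V(\hat P_S)]\big)-E[\Delta(\mathscr A_S,\hat P_S)].\tag{3}$$
The middle term on the right is nonnegative by (2). Sufficiency follows at once.

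**Proposition 7** *An AERM with universal average stability $\zeta(n)$ is universally consistent with rate $\zeta(n)+\epsilon_{\rm erm}(n)$. Moreover, $\gamma(n)\le\zeta(n)+\epsilon_{\rm erm}(n)$.*

The main work is the converse, which bounds $\gamma(n)$ without any measure of dependence.

**Theorem 8** *Let $\Lambda$ be any sampling class, and let $\mathscr A$ be an AERM, symmetric or not. Then*
$$\textit{Universal consistency}\iff\textit{Universal average stability}.$$
*If $\mathscr A$ is universally consistent, then for every integer $K\ge2$,*
$$\gamma(n)\le\eta(K)+K\eta(n)+3K\sqrt{\epsilon_{\rm con}(n)+\epsilon_{\rm erm}(n)},\tag{4}$$
*and $\mathscr A$ has average stability $\max\{\epsilon_{\rm con}(n)+\gamma(n),\,\epsilon_{\rm erm}(n)\}$. If $\delta(n)\to0$, both properties are also equivalent to universal generalization.*

This leads to the characterization of learnability.

**Theorem 9** *For every sampling class, the following are equivalent:*

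1. *The problem is learnable by a symmetric algorithm.*
2. *There is a symmetric, universally average stable AERM.*
3. *There is a symmetric algorithm that is universally average stable, uniformly stable, and an AERM on every sample.*

*Given a symmetric learner with rate $\epsilon_{\rm con}$, put $m=\lfloor\sqrt n\rfloor$. The algorithm in (3) can be chosen with consistency rate $\epsilon_{\rm con}(m)$, AERM rate $2\epsilon_{\rm con}(m)$, uniform stability $n^{-1/2}$ and average stability $2\epsilon_{\rm con}(m)+\gamma(n)$. If the class is doubling, then for every $j\ge1$,*
$$\gamma(n)\le7\sum_{i=0}^{j-1}\epsilon_{\rm con}\big(\lfloor\sqrt{2^in}\rfloor\big)+\eta(2^j).\tag{5}$$

**Corollary 10** *All the equivalences in Theorems 8 and 9 hold for $\Lambda_\alpha(a)$, $\Lambda_\rho(a)$ and $\Lambda_\beta(a)$. A symmetric learner with rate $O(n^{-c})$, $c>0$, yields an algorithm whose consistency, AERM and average stability rates are all $O(n^{-c/2})$. Over $\Lambda_\beta(a)$, every learnable problem has a symmetric learner.*

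The last statement recovers Theorem 14 of Gao et al. (2016), with randomized algorithms allowed. The AERM rate in their Lemma 27 contains $\epsilon_{\rm con}(n')$ for some $n'\le n^{1/4}$, together with terms depending on the mixing coefficients.

## 4. Order-Dependent Algorithms

The last statement of Corollary 10 does not extend to the other two mixing conditions.

**Theorem 11** *There is a problem with countable $\mathcal Z$ and $\mathcal H$ and a $\{0,1\}$-valued loss with the following property. Suppose that $a(k)\ge\lambda^k$ for some $\lambda>0$ and all $k$. Over both $\Lambda_\alpha(a)$ and $\Lambda_\rho(a)$, the problem is learnable, but $\gamma(n)=1$ for every $n$. Consequently, no AERM is universally average stable or universally consistent, and no symmetric algorithm is universally consistent.*

The proof is in Section 5.1. This problem has a symmetric learner for i.i.d. data, so Theorem 9 characterizes a property that can be strictly stronger than i.i.d. learnability. Applying Theorem 9 to the i.i.d. class also gives this problem a uniformly stable AERM on every sample. Thus replace-one stability cannot take the place of Definition 6 under α-mixing.

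In this example the minimal empirical risk fails to estimate $V(P)$. A different statistic always succeeds.

**Theorem 12** *Let $\mathcal Z$ be countable, and let $\mathscr A$ be any universally consistent algorithm over a sampling class $\Lambda$. For every $n$ and every integer $K\ge2$, there is a function $T:\mathcal Z^n\to[0,1]$ such that all $S\in\Lambda$ of size $n$ satisfy*
$$E|T(S)-V(P)|\le2\delta(n)+\eta(K)+6K\sqrt{\epsilon_{\rm con}(n)}.$$
*Hence, if $\delta(n)\to0$, both $V(P)$ and $R_P(\mathscr A_S)$ can be estimated consistently, uniformly over $\Lambda$.*

## 5. Detailed Proofs and Examples

We begin with three lemmas. In the first two, $\eta$ comes from a universally consistent algorithm $\mathscr A$. Once a measure $W$ is fixed, we write $Q_t=tQ+(1-t)W$.

**Lemma 13** *Let $y=(y_1,\dots,y_k)$ have independent coordinates whose laws have average $\bar P$. Then $E[V(\hat P_y)]\ge V(\bar P)-\eta(k)$. Also, if $Y^1,\dots,Y^k$ are independent copies of a random probability measure $Y$, then*
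$$E\Big[V\Big(\frac1k\sum_iY^i\Big)\Big]\ge V(E[Y])-\eta(k).$$

**Proof:** Draw $r$ indices uniformly with replacement, and let $h$ be the output of $\mathscr A$ on the corresponding points. Given $y$, these points are i.i.d. from $\hat P_y$, so
$$E[\hat R_y(h)]\le E[V(\hat P_y)]+\epsilon_{\rm con}(r).$$
Given the indices, $h$ is independent of each point not drawn. At most $r$ points are drawn, so
$$E[\hat R_y(h)]\ge E[R_{\bar P}(h)]-r/k\ge V(\bar P)-r/k.$$
This proves the first claim. For the second, draw $y_i\sim Y^i$ independently. The $y_i$ are i.i.d. from $E[Y]$, and the conditional mean of $\hat P_y$ given the $Y^i$ is $\frac1k\sum_iY^i$. Apply (2) and the first claim. ■

**Lemma 14** *For every pair $(X,Y)$ of random probability measures and every integer $K\ge2$, there is a nonrandom probability measure $W$ such that*
$$K\,E[V(X_{1/K})-V(Y_{1/K})]\le V(E[X])-V(E[Y])+\eta(K).$$

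**Proof:** Take independent copies $(X^i,Y^i)$ for $i\in[K]$, and put
$$M^k=\frac1K\Big(\sum_{i\le k}Y^i+\sum_{i>k}X^i\Big),\qquad W^k=\frac1{K-1}\Big(\sum_{i<k}Y^i+\sum_{i>k}X^i\Big).$$
By (2) and Lemma 13,
$$\sum_{k=1}^KE[V(M^{k-1})-V(M^k)]\le V(E[X])-V(E[Y])+\eta(K).$$
Some term is at most $1/K$ times the right side. For this $k$ we have
$$M^{k-1}=\tfrac1KX^k+(1-\tfrac1K)W^k,\qquad M^k=\tfrac1KY^k+(1-\tfrac1K)W^k,$$
and $W^k$ is independent of $(X^k,Y^k)$. Let $W$ be a value of $W^k$ at which the conditional expectation of the term does not exceed its mean. ■

**Lemma 15** *Let $f_1,f_2,g:(0,1]\to[0,1]$ and $e_1,e_2\ge0$. Suppose that for all $0<u<t\le1$, with $\theta=1-u/t$,*
$$(1-\theta)f_1(t)+\theta g(u)\le f_1(u)+e_1,\qquad f_2(u)\le(1-\theta)f_2(t)+\theta g(t)+e_2.$$
*Then $D=f_1-f_2$ satisfies $D(1)\le KD(1/K)+3K\sqrt{e_1+e_2}$ for every $K\ge2$.*

**Proof:** Put $e=e_1+e_2$. The claim is trivial if $e>1$. Adding the two inequalities and dividing by $u$ gives
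$$\frac{D(t)}t-\frac{D(u)}u\le\Big(\frac1u-\frac1t\Big)\big(g(t)-g(u)\big)+\frac eu.$$
Sum this over consecutive points of the grid $1/t_j=1+j(K-1)/J$, where $0\le j\le J$. The factor $1/u-1/t$ is constant, so the terms in $g$ telescope. We obtain
$$D(1)-KD(1/K)\le K/J+JKe.$$
Take $J=\lceil e^{-1/2}\rceil$, or let $J\to\infty$ if $e=0$. ■

### 5.1. Examples and Proof of Theorem 11

**Example 1** *(Finding a heavy path.)* For every prime $p\equiv1\pmod 4$ there are finite connected $(p+1)$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, other than $p+1$, have modulus at most $2\sqrt p$ (Lubotzky et al., 1988). For each $j\ge1$, choose such a graph $G_j$ with degree $D_j\ge j$, girth greater than $2j$, and at least $j^2$ vertices.

Let $\mathcal Z$ be the disjoint union of the vertex sets, identified with $\mathbb N$ in any way. A hypothesis, called simply a *path*, is the vertex set of a path with at most $j$ edges in some $G_j$. Single vertices are allowed. The loss is $l(h,z)=I[z\notin h]$. By the girth condition, at most one path has given endpoints $x$ and $y$. We denote it by $[x,y]$ when it exists.

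**The minimal empirical risk is misleading.** Consider the stationary simple random walk on $G_j$. By the Markov property, $\rho(k)$ is the norm of its $k$-step transition operator on mean-zero functions. Thus $\rho(k)\le(2/\sqrt{D_j})^k\le a(k)$ for all $k$ once $j$ is large.

For $j\ge n$, a sample of $n$ consecutive positions forms a path unless the walk backtracks, which has probability at most $n/D_j$. Therefore
$$E[V(\hat P_S)]\le n/D_j,\qquad V(P)\ge1-(j+1)/j^2.$$
Letting $j\to\infty$ gives $\gamma(n)=1$ for both classes. The three impossibility claims follow from Proposition 7 and Theorems 8 and 9.

**The learner.** It suffices to learn over the larger class $\Lambda_\alpha(a)$. Fix $\varepsilon\in(0,1)$. Split the first $Nb$ observations into consecutive blocks $B_1,\dots,B_N$ of length $b$, where $b$ and $N$ are chosen below. Let $\hat P_k$ be the empirical measure of $B_k$, and let $\hat P$ be the average of these measures.

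A block *supports* a path $J$ if it meets every subpath $I\subseteq J$ with $\hat P(I)\ge\varepsilon$. Call $J$ *steady* if at least $N/2$ blocks support it. The learner returns a steady path of largest $\hat P$-mass. One exists, since a vertex outside the sample is steady and $\hat P$ takes finitely many values.

*Step 1: each fixed path is probably steady.* Fix a path $h$, and let $\omega_k$ be the maximum of $|\hat P_k(I)-P(I)|$ over its subpaths. For an integer $s$, group the initial segments $I$ of $h$ by the value of $\lfloor sP(I)\rfloor$. Each lies between the shortest and the longest member of its group, whose masses differ by at most $1/s$. Every subpath is a difference of two initial segments, so (1) gives
$$E[\omega_k]\le2/s+(4s+4)d(b).$$
Choose $s$, and then $b$, to make this at most $\varepsilon^2/4$.

With probability at least $1-\varepsilon$, the average of the $\omega_k$ is below $\varepsilon/4$. Then $|\hat P-P|<\varepsilon/4$ on all subpaths of $h$, and at least half of the blocks have $\omega_k<\varepsilon/2$. These blocks support $h$. Hence $h$ is steady and $\hat P(h)\ge P(h)-\varepsilon$.

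*Step 2: a fixed finite set meets the heavy parts of all steady paths.* We use the following lemma.

**Lemma 16** *Let $\phi$ map blocks to subsets of $\mathbb N$ of size at most $q$. There is a nonrandom set $M$ with $|M|\le4q$ such that, with probability at least $1-4(4q+1)d(N)$, every interval of integers that meets $\phi(B_k)$ for at least $N/2$ values of $k$ also meets $M$.*

**Proof:** The measure $\nu(A)=\frac1N\sum_kE|\phi(B_k)\cap A|$ has total mass at most $q$. Scan $\mathbb N$ upward, and put the current integer into $M$ whenever the mass accumulated since the previous selection reaches $1/4$. Then $|M|\le4q$, and the complement of $M$ consists of at most $4q+1$ intervals, each of mass at most $1/4$. For each such interval, the fraction of the sets $\phi(B_k)$ meeting it has mean at most $1/4$. By (1) and Markov's inequality, this fraction reaches $1/2$ with probability at most $4d(N)$. ■

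Apply the lemma with $q=b^2$ to
$$\phi_1(B)=\{\max[x,y]: x,y\in B\},$$
where the maximum refers to the order of $\mathbb N$. Call the resulting set $M_1$. Then apply it with $q=4b^4$ to
$$\phi_2(B)=\{\text{the first vertex}\ge r\text{ on the path from }x\text{ to }y:\ x,y\in B,\ r\in M_1\},$$
and obtain $M_2$. Undefined entries are omitted in both definitions. The set $M=M_1\cup M_2$ is nonrandom and has at most $20b^4$ elements.

Suppose that both events of Lemma 16 hold. We claim that every subpath $I$ of a steady path with $\hat P(I)\ge10\varepsilon$ meets $M$.

If some $v\in I$ has $\hat P(\{v\})\ge\varepsilon$, then every supporting block $B$ contains $v$. Thus $v\in\phi_1(B)$ for these blocks, and $v\in M_1$.

Otherwise $I$ contains five consecutive disjoint subpaths $I_1,\dots,I_5$, each with $\hat P$-mass in $[\varepsilon,2\varepsilon)$. Every supporting block has points $x_i\in I_i$ for $i=1,\dots,5$. Put $w=\max I_3$ and $w'=\max(I_2\cup I_3\cup I_4)$. For each supporting block we have $w\le\max[x_2,x_4]\le w'$. Hence some $r\in M_1$ satisfies $w\le r\le w'$.

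If $r=w$, then $r\in I$ and the claim holds. If $r>w$, then $I_3$ has no vertex $\ge r$, but $I_2$ or $I_4$ has one. Reversing the path if necessary, assume that $I_4$ does, and let $v$ be its first such vertex. For every supporting block, $v$ is the first vertex $\ge r$ on the path from $x_3$ to $x_5$. Hence $v\in M_2$, which proves the claim.

*Step 3: steady paths are not overestimated.* By (1), with probability at least $1-|M|^2d(N)/\varepsilon$, we have $|\hat P-P|\le\varepsilon$ on all paths with both endpoints in $M$. Choose $N$, depending only on $a$ and $\varepsilon$, so that this event and the two events of Step 2 hold together with probability at least $1-\varepsilon$.

On these events, a steady path that avoids $M$ has $\hat P$-mass below $10\varepsilon$. If a steady path $J$ meets $M$, let $u$ and $v$ be its first and last vertices in $M$. The two end pieces avoid $M$, so $\hat P(J)\le\hat P([u,v])+20\varepsilon$. In both cases,
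$$\hat P(J)\le P(J)+21\varepsilon.$$
Together with Step 1, this shows that the output has $P$-mass at least $P(h)-22\varepsilon$ with probability at least $1-2\varepsilon$. Since $h$ was arbitrary, the expected excess risk is at most $24\varepsilon$. Letting $\varepsilon$ decrease slowly with $n$ completes the proof of Theorem 11. ■

**Example 2** *In Theorems 8 and 9, condition (C) cannot be replaced by the requirement that $\Lambda$ contain all i.i.d. samples.*

**Proof:** Use the problem of Example 1. Let $\Lambda$ consist of the i.i.d. samples and all samples from the stationary walks on the graphs $G_j$. This class satisfies (S) and has $\gamma(n)=1$, so by (3) it has no universally average stable AERM.

However, ERM with a fixed tie-breaking order is symmetric and universally consistent. For i.i.d. samples, paths have VC dimension at most two: if three vertices lie on a path, every path containing the outer two contains the middle one. For the walk on $G_j$, every hypothesis has excess risk at most $(j+1)/j^2$, which handles large $j$. For the finitely many remaining graphs, (1) gives uniform convergence. ■

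### 5.2. Proof of Theorem 8

One direction is Proposition 7. For the other, let $\mathscr A$ be a universally consistent AERM, and fix $S\in\Lambda$ of size $n$. Apply Lemma 14 to $X=P$ and $Y=\hat P_S$. Their means agree, so some $W$ satisfies
$$K\big(V(P_{1/K})-E[V(Y_{1/K})]\big)\le\eta(K).\tag{6}$$
Write $S^t=S^{t,W}$ and $h_t=\mathscr A_{S^t}$. By (C), the sample $S^t$ is in $\Lambda$ and has marginal $P_t$. Define
$$f_1(t)=V(P_t),\qquad f_2(t)=E[V(\hat P_{S^t})],\qquad g(t)=E[R_W(h_t)].$$

We verify the hypotheses of Lemma 15. Let $u<t$ and $\theta=1-u/t$. Since $P_u=(1-\theta)P_t+\theta W$, consistency gives
$$(1-\theta)f_1(t)+\theta g(u)\le E[R_{P_u}(h_u)]\le f_1(u)+\epsilon_{\rm con}(n).$$

Next, generate $S^u$ from $S^t$ by replacing each point, with probability $\theta$, by a fresh draw from $W$. This gives the correct law. The conditional mean of $\hat P_{S^u}$ given $(S^t,h_t)$ is $(1-\theta)\hat P_{S^t}+\theta W$. The AERM property therefore gives
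$$f_2(u)\le E[\hat R_{S^u}(h_t)]\le(1-\theta)f_2(t)+\theta g(t)+\epsilon_{\rm erm}(n).$$

Lemma 15 now yields
$$V(P)-E[V(\hat P_S)]\le K\big(f_1(1/K)-f_2(1/K)\big)+3K\sqrt{\epsilon_{\rm con}(n)+\epsilon_{\rm erm}(n)}.$$
Given $S$, the coordinates of $S^{1/K}$ are independent, and their laws have average $Y_{1/K}$. Lemma 13 thus gives $f_2(1/K)\ge E[V(Y_{1/K})]-\eta(n)$. Combining this with (6) proves (4).

Letting $n\to\infty$ and then $K\to\infty$ shows that $\gamma(n)\to0$. The stated stability rate follows from (3).

Generalization clearly implies average stability. Conversely, every fixed $h$ satisfies
$$(V(\hat P_S)-V(P))_+\le|\hat R_S(h)-R_P(h)|+\Delta(h,P).$$
Take expectations and the infimum over $h$, and use $|x|=-x+2x_+$. This gives $E|V(\hat P_S)-V(P)|\le\gamma(n)+2\delta(n)$. By the triangle inequality, a consistent AERM generalizes with rate
$$\epsilon_{\rm con}(n)+\epsilon_{\rm erm}(n)+\gamma(n)+2\delta(n).\qquad■$$

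### 5.3. Proof of Theorem 9 and Corollary 10

Statement 3 implies statement 2, which implies statement 1 by Proposition 7. Suppose now that $\mathscr A$ is a symmetric learner, and put $e=\epsilon_{\rm con}(m)$. Define $\mathscr A'_S=\mathscr A_{S_I}$, where $I$ is a uniformly random $m$-subset of $[n]$.

The algorithm $\mathscr A'$ is symmetric, and by (S) it is consistent with rate $e$. A given coordinate is used with probability $m/n\le n^{-1/2}$, which gives uniform stability.

Fix $S\in\mathcal Z^n$ and draw $m$ indices with replacement. The selected points are i.i.d. from $\hat P_S$, so running $\mathscr A$ on them gives expected excess empirical risk at most $e$. The indices are distinct with probability at least $1-m(m-1)/(2n)\ge1/2$. Given this event, the output has the law of $\mathscr A'_S$, by symmetry. Since $\Delta\ge0$,
$$E[\Delta(\mathscr A'_S,\hat P_S)]\le2e.$$
Thus $\mathscr A'$ is a universally consistent AERM. Theorem 8 shows that $\gamma(n)\to0$ and that $\mathscr A'$ has average stability $2e+\gamma(n)$.

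**Proof of (5).** Let $S$ and $S'$ be independent copies of a sample of size $n$ in $\Lambda$, with empirical measures $Q$ and $Q'$. Evaluating the hypothesis $\mathscr A'_{S'}$ gives
$$2E\big[V\big(\tfrac{P+Q'}2\big)\big]\le V(P)+E[V(Q)]+3e.\tag{7}$$

Draw $L\sim{\rm Binomial}(m,1/2)$. Let $h$ be the output of $\mathscr A$ on $m-L$ points of $S$ and $L$ points of $S'$, each set chosen uniformly without replacement. We compare this input with $\tilde S=(S_I)^{1/2,Q'}$.

Given $I$ and $S'$, the sample $\tilde S$ belongs to $\Lambda$ and has marginal $(P+Q')/2$. Hence
$$E\big[\Delta\big(\mathscr A_{\tilde S},\tfrac{P+Q'}2\big)\big]\le e.$$
Up to order, $\tilde S$ is generated like the input of $h$, except that the $L$ indices in $S'$ are drawn with replacement. Given $(S,S',L)$, they are distinct with probability at least $1/2$. Therefore $E[\Delta(h,(P+Q')/2)]\le2e$.

Combining this with (7) and $R_P(h)\ge V(P)$, we obtain
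$$E[R_{Q'}(h)]\le E[V(Q)]+7e.$$
The construction of $h$ treats $S$ and $S'$ alike, so the same bound holds for $E[R_Q(h)]$. Averaging the two gives
$$E\big[V\big(\tfrac{Q+Q'}2\big)\big]\le E[V(Q)]+7\epsilon_{\rm con}(\lfloor\sqrt n\rfloor).$$

In a doubling class, we may apply this inequality successively at sizes $n,2n,\dots,2^{j-1}n$. The final empirical measure is an average of $2^j$ independent copies of $Q$. By Lemma 13, its expected $V$-value is at least $V(P)-\eta(2^j)$. This proves (5). ■

**Proof of Corollary 10.** The equivalences follow from Proposition 3 and the bound $\delta(n)\le d(n)$ given by (1). If $\epsilon_{\rm con}(n)=O(n^{-c})$, let $j\to\infty$ in (5). The sum is bounded by a geometric series, so $\gamma(n)=O(n^{-c/2})$.

Finally, let $\mathscr A$ be any learner over $\Lambda_\beta(a)$. Run it on $r$ points chosen without replacement and presented in random order. This is a symmetric algorithm. With $k=\lceil\sqrt n\rceil$, the chosen positions are pairwise at least $k$ apart except with probability at most $r^2k/n$. For separated positions, applying the definition of $\beta$ at each gap shows that the law of the points is within $(r-1)a(k)$ of $P^r$ in total variation. The excess risk is therefore at most
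$$\epsilon_{\rm con}(r)+r\,a(k)+r^2k/n.$$
This tends to zero if $r$ grows slowly enough. ■

### 5.4. Proof of Theorem 12

Let $\pi$ be a finitely supported prior on the laws of size $n$ in $\Lambda$. Draw a law from $\pi$, with marginal $P$, and draw $S$ from that law. Given $S$, draw a second law independently from the posterior, and call its marginal $P'$. Then $(P,S)$ and $(P',S)$ have the same distribution.

Let $(X,Y)$ be the pair $P,P'$ ordered so that $V(X)\ge V(Y)$. Comparing both risks with $\hat R_S(h)$ gives
$$V(E[X])-V(E[Y])\le\sup_hE|R_P(h)-R_{P'}(h)|\le2\delta(n).$$

Take $W$ from Lemma 14, and let $h_t=\mathscr A_{S^{t,W}}$. By (C), both $E[\Delta(h_t,P_t)]$ and $E[\Delta(h_t,P'_t)]$ are at most $\epsilon_{\rm con}(n)$. Hence both $E[\Delta(h_t,X_t)]$ and $E[\Delta(h_t,Y_t)]$ are at most $e=2\epsilon_{\rm con}(n)$.

Put $f_1(t)=E[V(X_t)]$, $f_2(t)=E[V(Y_t)]$ and $g(t)=E[R_W(h_t)]$. For $u<t$ and $\theta=1-u/t$,
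$$(1-\theta)f_1(t)+\theta g(u)\le E[R_{X_u}(h_u)]\le f_1(u)+e,$$
$$f_2(u)\le E[R_{Y_u}(h_t)]\le(1-\theta)f_2(t)+\theta g(t)+e.$$
Lemmas 14 and 15 give
$$E|V(P)-V(P')|=f_1(1)-f_2(1)\le2\delta(n)+\eta(K)+6K\sqrt{\epsilon_{\rm con}(n)}.$$
By conditional independence and Jensen's inequality, the estimator $T_\pi(S)=E[V(P')\mid S]$ satisfies the same bound for $E|T_\pi(S)-V(P)|$.

It remains to remove the prior. The set $[0,1]^{\mathcal Z^n}$ of estimators is convex and compact in the product topology. The error $E|T(S)-V(P)|$ is affine in $\pi$ and convex in $T$. It is also continuous in $T$, because $\mathcal Z^n$ is countable. Under these conditions, the minimax theorem (Fan, 1953) gives $\min_T\sup_\pi=\sup_\pi\min_T$. One estimator therefore satisfies the bound for every law in $\Lambda$ of size $n$.

The final claim follows by letting $K$ grow slowly with $n$ and using $E|R_P(\mathscr A_S)-V(P)|\le\epsilon_{\rm con}(n)$. ■

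## 6. Conclusion

For symmetric algorithms, learnability is equivalent to the existence of an average stable AERM whenever the admissible samples are closed under subsequences and contamination. No decay of dependence is needed, so the result covers α-mixing and ρ-mixing at all rates. Our examples show that neither symmetry nor closure under contamination can simply be omitted. Characterizing the problems that order-dependent algorithms can learn under α-mixing remains open, and Theorem 11 shows that AERMs do not suffice for this purpose.
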